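# A sampling theorem for measurement-feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a known, finite-horizon, time-varying linear system whose controller chooses which scalar measurements to read. We ask how many readings are needed to preserve, within a factor $1/(1-\varepsilon)$, every guarantee that bounds a function of the trajectory by the energy of the disturbance and noise. Examples are $H_\infty$ bounds and regret bounds against the clairvoyant controller. Guarantees and counts are in expectation over the controller's coins, for noise chosen independently of those coins. For every system and every $\varepsilon\le 1/20$ we determine this number, up to universal constants in the count and in a singular-value threshold. Offline, it is the number of singular values of the disturbance-to-measurement operator $L$ that exceed order $\sqrt\varepsilon$. Online, it is an explicit function of the Kalman innovations of that part of $L$, and it can be larger by an unbounded factor. The lower bounds cover all nonlinear controllers and adaptive schedules. A randomized variant of the Kalman filter needs at most $\varepsilon^{-1}\log\det(I+LL^\top)$ readings, whereas a deterministic schedule may need almost all of them. We also bound the number of readings needed to compete with the $H_2$-optimal offline controller.

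## 1 Introduction

A measurement-feedback controller regulates a state that it sees only through noisy sensors. The $H_\infty$ approach bounds its cost by a multiple of the energy $\|w\|^2+\|v\|^2$ of the disturbance and the measurement noise. Regret-optimal control bounds, in the same units, its excess cost over an offline benchmark. Both approaches usually assume that every sensor is read at every step.

Goel and Hassibi [11] brought regret-optimal control to this setting. They pointed out its basic conceptual difficulty: what a controller observes depends on what it does, so an offline controller must be consistent with the observations that its own decisions produce. When all sensors are read, the effect of the decisions on the observations can be subtracted out. This is no longer so when the controller also decides *which* sensors to read. Different controllers then see different parts of the world.

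In this paper we ask how much of the measurement record a controller needs, and how the answer differs between online and offline controllers. If the schedule is deterministic, the adversary can put all of its noise on the sensors that are read, and almost nothing may be skipped. Randomization changes this. The number of readings is then governed by the information that the measurements carry, with no separate dependence on the state dimension, the number of sensors or the sampling frequency.

### 1.1 Contributions of this paper

Our main result (Theorem 8) determines, for every system, the number of online readings needed to preserve all energy-bounded guarantees within a factor $1/(1-\varepsilon)$. It holds for $\varepsilon\le1/20$, up to universal constants in the count and in a threshold. Let $\sigma_j$ be the singular values of $L$. In this sense, and when no single time step carries more than about $\varepsilon$ of information in any direction, the answers are

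$$
\text{offline: }\ \sum_{\sigma_j^2\gtrsim\varepsilon}1,
\qquad\qquad
\text{online: }\ \frac1\varepsilon\sum_{\sigma_j^2\gtrsim\varepsilon}\log(1+\sigma_j^2).
$$

Theorem 8 also gives the online formula without the restriction on single steps.

Three further results accompany it. For quadratic specifications, adaptive schedules and nonlinear processing give no advantage, even to self-consistent offline controllers (Theorem 2). A recursion with the complexity of the Kalman filter preserves the guarantees with at most $\varepsilon^{-1}\log\det(I+LL^\top)$ expected readings (Theorem 7). Finally, we treat the regret problem of [11], whose benchmark depends on the measurement noise (Theorem 11).

The matching lower bounds concern preserving all guarantees at once. For the single regret problem, our bounds differ by a factor $O(1/\varepsilon)$ and an additive term. All results concern worst-case guarantees, and we do not claim that average performance under white noise is preserved.

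### 1.2 Related work

The reduction of measurement-feedback regret to the Nehari problem [11] was extended to general linear benchmarks and to the infinite horizon in [14]. The clairvoyant benchmark was treated in [12]. These papers read all sensors.

For Gaussian noise with known statistics, open-loop sensor schedules are optimal [17]. Theorem 2 combines that classical argument with a minimax theorem. Random schedules for Kalman filtering were studied in [13]. Spectral sparsification [2] has been used to build weighted schedules that approximate Gramians and Hankel singular values [18, 19].

The closest results are in randomized linear algebra. The offline count is a discrete relative of the Landau rate [16], and Theorem 3 is a variant of known results on least squares from few samples [1, 3, 5, 7]. Cohen, Musco and Pachocki [6] sample rows by online leverage scores, as Theorem 7 does. They obtain spectral approximations at a cost proportional to $\varepsilon^{-2}$. Online active regression [4] maintains approximate regression solutions with a number of queries proportional to the dimension, up to logarithmic factors. To our knowledge, a characterization of the online count for each individual system is new.

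The projection step in Theorem 7 is that of Kaczmarz's method [20], and its energy identity is modelled on the $H_\infty$ analysis of LMS [15]. Lemma 6 uses a mean-square small-gain argument as in [8]. The online lower bound is a finite-horizon waterbed argument in the spirit of Bode's integral [9, 10].

## 2 Preliminaries

We consider the known system

$$
x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad y_t=C_tx_t+v_t\in\mathbb R^p,\qquad t=0,\dots,T-1,
$$

with $x_0=0$. No stability assumption is made. Stacking signals over time gives $y=Ju+Lw+v$, where $J$ and $L$ are strictly block lower-triangular. An *instance* is a pair $d=(w,v)$, and its energy is $\|d\|^2=\|w\|^2+\|v\|^2$.

A controller knows its own actions. Reading a coordinate of $y$ is therefore equivalent to reading the same coordinate of the *free measurement*

$$
z=y-Ju=Lw+v .
$$

We index time blocks by $s,t$, and the $pT$ scalar measurements by $i$, in time order. The $i$th column of a matrix $X$ is $X^{(i)}$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

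### 2.1 Causal matrices and innovations

A matrix is *causal* if it is block lower-triangular. Products and inverses of causal matrices are causal, and their diagonal blocks are the corresponding products and inverses.

For any matrix $L$ whose rows are partitioned by time, factor

$$
U:=I+LL^\top=\Lambda(I+\Pi)\Lambda^\top .
$$

Here $\Lambda$ is causal with identity diagonal blocks, and $\Pi=\operatorname{diag}(\Pi_0,\dots,\Pi_{T-1})\succeq0$. For our system, $\Pi_t=C_tP_tC_t^\top$, where $P_t$ is the Kalman prediction covariance for unit white noises. Let $\mu_i$ be the eigenvalues of $\Pi$. For $0<\varepsilon<1$ define

$$
D_\varepsilon(L)=\sum_i\frac{\mu_i}{\mu_i+\varepsilon}.
$$

We have $\det U=\prod_i(1+\mu_i)$, and

$$
\frac{\mu}{\mu+\varepsilon}\le\frac{\log(1+\mu)}{\varepsilon}\quad(\mu\ge0),
\qquad
\frac{\mu}{\mu+\varepsilon}\ge\frac{\log(1+\mu)}{2\varepsilon}\quad(0\le\mu\le\varepsilon).
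\tag{1}
$$

Let $L_\delta$ be the part of the singular value decomposition of $L$ with $\sigma_j^2>\delta$, and let $N(\delta)$ be its rank. Schur complements are monotone, so replacing $L$ by $L_\delta$ can only decrease $\Pi$.

### 2.2 Online and offline policies

A *policy* has a random seed that is independent of the instance. For each seed it maps $z$ to a set $S(z)$ of coordinates read and an output $o(z)=(o_0,\dots,o_{T-1})$. These maps are jointly measurable. The *budget* of the policy is $\sup_z\mathbb E|S(z)|$.

Write $S_{\le t}$ for the part of $S$ at times up to $t$. A policy is *online* if, for every seed and every $t$,

$$
z'=z\text{ on }S_{\le t}(z)\quad\Longrightarrow\quad S_{\le t}(z')=S_{\le t}(z)\ \text{ and }\ o_t(z')=o_t(z).
$$

It is *offline* if $z'=z$ on $S(z)$ implies $S(z')=S(z)$ and $o(z')=o(z)$.

The offline definition covers every well-posed noncausal feedback law. Suppose a rule declares certain triples $(S,y_S,u)$ acceptable, and that for each $z$ exactly one pair $(S,u)$ makes $(S,(Ju+z)_S,u)$ acceptable. If $z'=z$ on $S$, the same pair is acceptable for $z'$, and so it is the outcome for $z'$.

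An offline policy is an online policy for which the whole horizon forms one time block. In that case every matrix counts as causal. We use this observation to obtain offline statements from online ones.

A policy is *open-loop linear* if it draws a pair $(S,X)$ from a finitely supported distribution and outputs $Xz$, where $X$ is causal and its columns outside $S$ vanish.

### 2.3 Regret-optimal control

With the control weight normalized to the identity, the LQR cost has the form $\|Fu+Gw\|^2+\|u\|^2$. Let $\Delta$ be causal with $\Delta^\top\Delta=I+F^\top F$, and put $H=-\Delta^{-\top}F^\top G$. Completing the square shows that the cost exceeds the clairvoyant optimum by $\|\Delta u-Hw\|^2$.

The $H_2$-optimal offline controller $K_{nc}$ of [11] reads every sensor. It chooses $\Delta u=Y_{nc}z$, where $Y_{nc}=HL^\top U^{-1}$. The regret against it is

$$
\|\Delta u-Hw\|^2-\|Y_{nc}z-Hw\|^2 .
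$$

**Problem 1 (Regret with scheduled sensors).** Given $\gamma>0$, find an online controller of least budget whose expected regret is at most $\gamma^2\|d\|^2$ on every instance.

### 2.4 The emulation problem

Most of our work concerns a problem that involves neither the actuators nor the cost.

**Problem 2 (Sensor emulation).** Given $0<\varepsilon<1$, find a policy of least budget whose output $\hat z$ satisfies, on every instance,

$$
\mathbb E\big(\|w\|^2+\|\hat z-Lw\|^2\big)\le\frac{\|w\|^2+\|v\|^2}{1-\varepsilon}.
\tag{2}
$$

We call such a policy an *$\varepsilon$-emulator*. The infimum of the budget is $m_{\rm on}(\varepsilon)$ for online policies and $m_{\rm off}(\varepsilon)$ for offline policies.

**Proposition 1.** *Let $K$ be a causal controller, possibly nonlinear, that reads every sensor and guarantees $f(u,w)\le\gamma^2\|d\|^2$ for some function $f$. If $K$ is fed $Ju+\hat z$ by an online $\varepsilon$-emulator, then $\mathbb Ef(u,w)\le\gamma^2\|d\|^2/(1-\varepsilon)$.*

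*Proof.* The controller acts exactly as it would on the instance $(w,\hat z-Lw)$. Apply its guarantee to that instance and use (2). ∎

Conversely, (2) is itself the relaxation of such a guarantee. Take an unactuated plant, $f=\|w\|^2+\|u-Lw\|^2$, and the controller $u=y$. Thus $m_{\rm on}(\varepsilon)$ is exactly the budget needed to preserve all these guarantees.

We call a deterministic matrix $X$ an *$\varepsilon$-filter for $L$* if $\hat z=Xz$ satisfies (2). Taking $w=0$ gives $\|X\|^2\le1/(1-\varepsilon)$. Put $r=z-Xz$ and $e=Lw-Xz$, so that $v=r-e$. The filter condition then reads

$$
2\langle r,e\rangle\le\|r\|^2+\varepsilon\big(\|e\|^2+\|w\|^2\big)\qquad\text{for all }w,z.
\tag{3}
$$

## 3 Noncausal controllers with scheduled sensors

We first show that the loop between the schedule and the observations is of no use, online or offline.

**Theorem 2.** *Let $H$ be any matrix with rows partitioned by time, and let $B\succ0$. Let $\beta_i$ be the diagonal entry of $B$ corresponding to $v_i$. Suppose an online policy of budget $m$ satisfies $\mathbb E\|o-Hw\|^2\le d^\top Bd$ for all $d$.*

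*(a) For every $\eta>0$, an open-loop linear policy of budget at most $m$ satisfies the same bound with $B+\eta I$.*

*(b) There is a causal $X$ with $\|Xz-Hw\|^2\le d^\top Bd$ for all $d$, and $\sum_i\|X^{(i)}\|^2/\beta_i\le m$.*

*The same holds for offline policies, without the causality requirement.*

*Proof.* Draw $d\sim\mathcal N(0,\Sigma)$, where $\Sigma\succeq0$ has trace one. For a fixed set $S$, let $X_S$ be the causal matrix with $(X_Sz)_t=\mathbb E[(Hw)_t\mid z_{S_{\le t}}]$.

Fix a seed, a time $t$ and a set $S'$. The event $\{S_{\le t}(z)=S'\}$ depends only on $z_{S'}$, and so does $o_t$ on that event. The Gaussian residual $(Hw)_t-\mathbb E[(Hw)_t\mid z_{S'}]$ is independent of $z_{S'}$. The mean squared error of $o_t$ conditional on the event is therefore at least the variance of this residual. Summing over $S'$ and $t$ and averaging over the seed gives

$$
\sum_S\mathbb P(S(z)=S)\,\mathbb E\|X_Sz-Hw\|^2\le\mathbb E\|o-Hw\|^2\le\operatorname{tr}(\Sigma B).
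$$

The left side is the error of an open-loop linear policy of budget at most $m$.

The expected error of any such policy is a quadratic form $d^\top Ed$, and the attainable matrices $E$ form a convex set. We have shown that $\max_\Sigma\inf_E\operatorname{tr}(\Sigma(E-B))\le0$. The set of $\Sigma$ is compact and convex, so the minimax theorem gives $\inf_E\lambda_{\max}(E-B)\le0$. This proves (a).

Let $\tilde X$ be the random matrix from (a), let $\pi_i$ be the probability that $i$ is read, and put $X=\mathbb E\tilde X$. By Jensen's inequality, $X$ satisfies the bound with $B+\eta I$. Cauchy–Schwarz, together with the instance in which $w=0$ and $v$ is the $i$th unit vector, gives

$$
\|X^{(i)}\|^2\le\pi_i\,\mathbb E\|\tilde X^{(i)}\|^2\le\pi_i(\beta_i+\eta).
$$

Since $\sum_i\pi_i\le m$, a limit point as $\eta\to0$ proves (b). ∎

For the emulation problem, $\beta_i=1/(1-\varepsilon)$. By part (b) and compactness, there is a causal $\varepsilon$-filter with

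$$
\|X\|_F^2\le m_{\rm on}(\varepsilon)/(1-\varepsilon),
\tag{4}
$$

and likewise offline. The offline budget is given by the next theorem.

**Theorem 3.** *For $0<\varepsilon\le1/2$,*

$$
N(8\varepsilon)/8\le m_{\rm off}(\varepsilon)\le116\,N(\varepsilon/2).
$$

The proof uses three lemmas, which we also need in the online case.

**Lemma 4.** *If $X$ is an $\varepsilon$-filter for $L$ and $\varepsilon\le1/2$, then $N(8\varepsilon)\le4\|X\|_F^2$.*

*Proof.* Taking $v=0$ gives $\|(I-X)L\|^2\le2\varepsilon$. If $q_j$ is a left singular vector with $\sigma_j^2>8\varepsilon$, then $\|(I-X)q_j\|\le1/2$, so $\|Xq_j\|\ge1/2$. Sum the squares over $j$. ∎

The next lemma is known [5, 7]. We include a proof, which randomizes the lower barrier of [2] as in [5].

**Lemma 5.** *Let $\mathcal E$ be a $k$-dimensional subspace of a Euclidean coordinate space. There is a randomized procedure that reads at most $4k$ coordinates of a vector $b$, chosen independently of $b$, and returns $b^0$ with $\mathbb E\|b-b^0\|^2\le5\operatorname{dist}(b,\mathcal E)^2$.*

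*Proof.* For $k=0$, return zero. Otherwise let $f_i^\top$ be the rows of a matrix whose columns form an orthonormal basis of $\mathcal E$, so that $\sum_if_if_i^\top=I$. Starting from $A=0$ and $\beta=-2k$, we maintain $A\succ\beta I$ and $\operatorname{tr}(A-\beta I)^{-1}=1/2$.

Put $Y=(A-\beta I)^{-1}$ and $Z=(A-(\beta+1)I)^{-1}$. Then $Z\succ0$ and $Z=Y+YZ$. Define

$$
\theta_i=\frac{f_i^\top Z^2f_i}{\operatorname{tr}YZ}-f_i^\top Zf_i .
$$

Cauchy–Schwarz gives $(\operatorname{tr}YZ)^2\le\operatorname{tr}Y\operatorname{tr}YZ^2\le\operatorname{tr}YZ^2$. Hence $\operatorname{tr}Z^2\ge\operatorname{tr}YZ\,(1+\operatorname{tr}YZ)$, and so $\sum_i\theta_i\ge1-\operatorname{tr}Y=1/2$.

Draw $i$ with probability proportional to $\max(\theta_i,0)$, add $f_if_i^\top/\theta_i$ to $A$, and increase $\beta$ by one. The Sherman–Morrison formula shows that the invariant is preserved. Each index receives expected weight at most $2$.

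After $4k$ steps, divide the accumulated weights by $2k$. The resulting weights $s_i$ satisfy $\sum_is_if_if_i^\top\succeq I$ and $\mathbb Es_i\le4$. Let $b^0\in\mathcal E$ be the $s$-weighted least-squares fit to $b$, and decompose $b=b^\parallel+b^\perp$ with respect to $\mathcal E$. Then $b^0-b^\parallel$ is the weighted projection of $b^\perp$, so $\|b^0-b^\parallel\|^2\le\sum_is_i(b_i^\perp)^2$. Take expectations and add $\|b^\perp\|^2$. ∎

The third lemma converts Frobenius norm back into readings.

**Lemma 6.** *Let $X$ be square and causal, and let $Y$ be any matrix with the same number of columns. There is an online policy with output $\tilde z$ and budget at most*

$$
116\|X\|_F^2+100\sum_i\min\big(1,\|Y^{(i)}\|^2\big)
$$

*such that $\mathbb EX\tilde z=Xz$, $\ \mathbb EY\tilde z=Yz$, and*

$$
W:=\mathbb E\|X(\tilde z-z)\|^2+\mathbb E\|Y(\tilde z-z)\|^2\le\tfrac14\|z-Xz\|^2 .
$$

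*Proof.* At time $t$ the vector $g_t=\sum_{s<t}X_{ts}\tilde z_s$ is known. Put $\rho_t=z_t-X_{tt}z_t-g_t$. Split the singular value decomposition of $X_{tt}$ as $X'+X''$, where $X'$ contains the singular values above $1/2$. Then

$$
z_t-(I-X'')^{-1}g_t=(I-X'')^{-1}X'z_t+(I-X'')^{-1}\rho_t .
$$

The first term on the right lies in a fixed subspace of dimension at most $4\|X_{tt}\|_F^2$. The second has norm at most $2\|\rho_t\|$. By Lemma 5, at most $16\|X_{tt}\|_F^2$ readings give an estimate $z_t^0$ of $z_t$ with conditional mean squared error at most $20\|\rho_t\|^2$.

Let $c_i=\|X^{(i)}\|^2+\|Y^{(i)}\|^2$ and $\pi_i=\min(1,100c_i)$. Now read each coordinate $i$ of $z_t$ independently with probability $\pi_i$, and let $\xi_i$ indicate this reading. Set

$$
\tilde z_i=z_i^0+\xi_i(z_i-z_i^0)/\pi_i .
$$

Coordinates with $c_i=0$ are never used, and in the analysis we may take $\tilde z_i=z_i$ for them. The budget is as claimed.

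The coordinates of $n=\tilde z-z$ are centered and uncorrelated, with $\mathbb En_i^2=(1/\pi_i-1)\,\mathbb E(z_i-z_i^0)^2$ when $c_i>0$. Therefore

$$
W=\sum_ic_i\,\mathbb En_i^2\le\tfrac1{100}\mathbb E\|z-z^0\|^2\le\tfrac15\mathbb E\|\rho\|^2 .
$$

Also $\rho=(I-X)z-X_<n$, where $X_<$ is the strictly causal part of $X$. The columns of $X_<$ are no longer than those of $X$, so $\mathbb E\|\rho\|^2\le\|z-Xz\|^2+W$. Since $W$ is finite, rearranging proves the lemma. ∎

In particular, suppose a causal $X$ satisfies (3) with some slack:

$$
2\langle r,e\rangle\le\tfrac34\|r\|^2+\varepsilon\big(\|e\|^2+\|w\|^2\big)\qquad\text{for all }w,z.
\tag{5}
$$

This says that $(1-\varepsilon)\|e\|^2+\frac14\|r\|^2\le\varepsilon\|w\|^2+\|v\|^2$. Lemma 6 with $Y=0$ gives $\mathbb E\|X\tilde z-Lw\|^2\le\|e\|^2+\frac14\|r\|^2$. Hence **(5) yields an $\varepsilon$-emulator of budget at most $116\|X\|_F^2$.**

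*Proof of Theorem 3.* The lower bound follows from the offline form of (4) and Lemma 4. For the upper bound, let $X$ be the orthogonal projection onto the range of $L_{\varepsilon/2}$. Then

$$
2\langle r,e\rangle=2\langle r,(I-X)Lw\rangle\le\tfrac12\|r\|^2+\varepsilon\|w\|^2 .
$$

Thus (5) holds, and $\|X\|_F^2=N(\varepsilon/2)$. ∎

## 4 Derivation of the online sampling rate

We begin with an explicit emulator. It runs the Riccati recursion as though every sensor were read, and it treats the few readings it does take as exact.

Start from $\hat x=0$ and $P=0$. At time $t$, process each row $c^\top$ of $C_t$, with its measurement $y_i$, as follows.

1. Put $\ell=c^\top Pc$. With probability $\ell/(\ell+\varepsilon)$, read $y_i$ and set $\hat x\leftarrow\hat x+Pc\,(y_i-c^\top\hat x)/\ell$.
2. Pass $c^\top\hat x$ to the controller in place of $y_i$.
3. Set $P\leftarrow P-Pcc^\top P/(1+\ell)$, whether or not $y_i$ was read.

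Between time steps, set $\hat x\leftarrow A_t\hat x+B_{u,t}u_t$ and $P\leftarrow A_tPA_t^\top+B_{w,t}B_{w,t}^\top$.

**Theorem 7.** *For $0<\varepsilon<1$, this recursion is an online $\varepsilon$-emulator with budget at most*

$$
\varepsilon^{-1}\log\det(I+LL^\top).
$$

*Inequality (2) also holds, with an expectation on its right side, against an adaptive adversary of finite expected energy that chooses $w_{t-1}$ and $v_t$ before the coins of time $t$ are tossed.*

*Proof.* We use a form of the recursion that makes sense for any matrix $L$ with rows $a_i^\top$. Put

$$
V_0=I,\qquad V_i=V_{i-1}+a_ia_i^\top,\qquad \ell_i=a_i^\top V_{i-1}^{-1}a_i,\qquad \hat w^0=0 .
$$

With probability $\ell_i/(\ell_i+\varepsilon)$, read $z_i$ and set

$$
\hat w^i=\hat w^{i-1}+V_{i-1}^{-1}a_i\,(z_i-a_i^\top\hat w^{i-1})/\ell_i .
$$

Otherwise set $\hat w^i=\hat w^{i-1}$. Output $\hat z_i=a_i^\top\hat w^i$. To recover the state-space form, let $\Gamma_t$ map $w$ to its contribution to $x_t$. Then $P=\Gamma_tV^{-1}\Gamma_t^\top$, and $\hat x$ is $\Gamma_t\hat w$ plus the contribution of the controls.

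Let $\Phi_i=(w-\hat w^i)^\top V_i(w-\hat w^i)$. A row with $\ell_i=0$ is zero; it causes no error and does not change $\Phi$. For any other row, put $e=a_i^\top(w-\hat w^{i-1})$ and $e'=a_i^\top(w-\hat w^i)$.

The update moves only along $V_{i-1}^{-1}a_i$, which is $V_{i-1}$-orthogonal to the hyperplane $a_i^\perp$. Consequently $\Phi_i-\Phi_{i-1}=(e'^2-e^2)/\ell_i+e'^2$, and

$$
\varepsilon(\Phi_i-\Phi_{i-1})+(1-\varepsilon)e'^2=\frac{(\ell_i+\varepsilon)e'^2-\varepsilon e^2}{\ell_i}.
$$

If $z_i$ is read then $e'=-v_i$, and otherwise $e'=e$. Both $e$ and $v_i$ are fixed before the coin is tossed. The conditional mean of the right side is therefore exactly $v_i^2$. Summing over $i$ and using $\Phi_0=\|w\|^2$ and $\Phi_i\ge0$ gives

$$
(1-\varepsilon)\,\mathbb E\|\hat z-Lw\|^2\le\mathbb E\big(\varepsilon\|w\|^2+\|v\|^2\big),
$$

which is (2). The budget is $\sum_i\ell_i/(\ell_i+\varepsilon)$. The numbers $1+\ell_i$ are the scalar Cholesky pivots of $U$, so their product is $\det U$. Now apply (1). ∎

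Randomization is essential. Let $x_t=w_0\in\mathbb R$ and $C_t=(T-1)^{-1/2}$ for $t\ge1$. Theorem 7 uses at most $(\log2)/\varepsilon$ expected readings, whatever the value of $T$. A deterministic emulator, even an offline one, reads some set $S$ when $z=0$ and must then output zero. Take $w_0=1$, with $v=-Lw$ on $S$ and $v=0$ elsewhere. The output is still zero, and (2) forces $|S|\ge(1-2\varepsilon)(T-1)$.

Theorem 7 can be wasteful in two ways. It spends readings on directions too weak to matter, and it treats simultaneous sensors as if they arrived one at a time. Our main theorem shows that, up to constants, these are the only possible savings.

**Theorem 8.** *For every system and every $0<\varepsilon\le1/20$,*

$$
\frac1{800}\,D_\varepsilon(L_{8\varepsilon})\ \le\ m_{\rm on}(\varepsilon)\ \le\ 800\,D_\varepsilon(L_{\varepsilon/16}).
$$

*In particular, if $C_tP_tC_t^\top\preceq\varepsilon I$ for all $t$, then*

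$$
\frac1{1600\,\varepsilon}\sum_{\sigma_j^2>8\varepsilon}\log(1+\sigma_j^2)\ \le\ m_{\rm on}(\varepsilon)\ \le\ \frac{800}{\varepsilon}\sum_{\sigma_j^2>\varepsilon/16}\log(1+\sigma_j^2).
$$

For example, let $x_1=w_0$, $\ x_{t+1}=\sqrt2\,x_t$ and $C_t=1$. Then $L$ has rank one and $\Pi_t=1$ for $t\ge1$. An offline emulator needs at most $116$ expected readings, and an online one needs $\Omega(T)$.

By Section 3, the task is to estimate the least Frobenius norm of a causal filter. A Möbius map turns each filter into a causal contraction. Causality forces the innovations to appear in the trace of the associated quadratic form, while each direction can contribute only $O(\varepsilon)$ to that trace. Many directions must therefore be used. The next two lemmas make this precise.

For $0<\alpha<1$, define

$$
\psi_\alpha(X)=(I-X)\big(I-(1-\alpha)X\big)^{-1}=I-\alpha X\big(I-(1-\alpha)X\big)^{-1}.
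$$

This map is defined whenever $\|X\|^2\le1/(1-\alpha)$, and it is its own inverse. It preserves causality and acts separately on the diagonal blocks of a causal matrix.

**Lemma 9.** *A matrix $X$ is an $\alpha$-filter for $L$ if and only if, for all $z$,*

$$
(1-\alpha)\|z-Xz\|^2\le b^\top U^{-1}b,\qquad b=z-(1-\alpha)Xz .
\tag{6}
$$

*The map $\psi_\alpha$ is a bijection between the $\alpha$-filters and the matrices $\Theta$ with $(1-\alpha)\Theta U\Theta^\top\preceq I$.*

*Proof.* Expanding both sides verifies that

$$
\alpha\|w\|^2+\|z-Lw\|^2-(1-\alpha)\|Xz-Lw\|^2
=\alpha\big(\|w\|^2+\|Lw-b/\alpha\|^2\big)-\tfrac{1-\alpha}{\alpha}\|z-Xz\|^2 .
$$

The filter condition says that this is always nonnegative. The minimum over $w$ of the expression in parentheses is $b^\top U^{-1}b/\alpha^2$, which gives (6).

For $\Theta=\psi_\alpha(X)$ we have $z-Xz=\Theta b$. So (6) becomes $(1-\alpha)\Theta^\top\Theta\preceq U^{-1}$, which is equivalent to the stated condition. That condition implies $\|\Theta\|^2\le1/(1-\alpha)$, so the correspondence can be inverted. ∎

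**Lemma 10.** *Let $\alpha\le1/2$, let $X$ be an $\alpha$-filter for a matrix $L$ of rank $k$, and put $\Theta=\psi_\alpha(X)$. If $P$ is the orthogonal projection onto a subspace of codimension $f$, then*

$$
\operatorname{tr}\big(P(\Theta U\Theta^\top-I)\big)\le\alpha\big(22\|X\|_F^2+4k+2f-2\operatorname{tr}X\big).
$$

*Proof.* Split the singular value decomposition as $X=X'+X''$, where $X'$ contains the singular values above $1/2$. Then $q:=\operatorname{rank}X'\le4\|X\|_F^2$ and $|\operatorname{tr}X'|\le2\|X'\|_F^2$.

Put $Y=X''(I-(1-\alpha)X'')^{-1}$. We have $\|Y\|\le1$, $\ \|Y\|_F\le2\|X''\|_F$ and $Y=X''+(1-\alpha)X''Y$. Hence

$$
\operatorname{tr}Y\ge\operatorname{tr}X-2\|X\|_F^2 .
$$

Moreover, the matrix

$$
\Theta-(I-\alpha Y)=-\alpha\big(I-(1-\alpha)X\big)^{-1}X'\big(I-(1-\alpha)X''\big)^{-1}
$$

has rank at most $q$.

Let $\mathcal E$ consist of the vectors $x$ in the range of $P$ for which $\Theta^\top x=(I-\alpha Y)^\top x$ and $L^\top\Theta^\top x=0$. Its codimension in that range is at most $q+k$. Lemma 9 gives $\Theta U\Theta^\top-I\preceq2\alpha I$. The orthogonal complement of $\mathcal E$ in the range of $P$ therefore contributes at most $2\alpha(q+k)$ to the trace.

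On $\mathcal E$, the quadratic form equals $-2\alpha\,x^\top Yx+\alpha^2\|Y^\top x\|^2$. Since $\|Y\|\le1$, its trace over $\mathcal E$ is at most

$$
-2\alpha(\operatorname{tr}Y-f-q-k)+4\alpha^2\|X\|_F^2 .
$$

The two contributions total at most $\alpha(4q+4k+2f+6\|X\|_F^2-2\operatorname{tr}X)$. Substitute the bound on $q$. ∎

*Proof of Theorem 8.* The second display follows from the first, from (1), and from the monotonicity of $\Pi$ under truncation.

An orthogonal change of coordinates within each time block preserves causality, Frobenius norms and the filter property. It does not preserve the notion of reading a coordinate, so we use it only in statements about filters. It allows us to take $\Pi$ diagonal.

**Upper bound.** Put $\alpha=\varepsilon/4$ and $\bar L=L_{\alpha/4}$. In coordinates where the matrix $\Pi$ of $\bar L$ is diagonal, the numbers $\ell_i$ in the proof of Theorem 7 equal the $\mu_i$. The budget in that proof is then $D_\alpha(\bar L)$. Applying (4) and rotating back gives a causal $\alpha$-filter $X_0$ for $\bar L$ with

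$$
\|X_0\|_F^2\le\frac{D_\alpha(\bar L)}{1-\alpha}\le\frac{4D_\varepsilon(\bar L)}{1-\alpha}.
$$

To create slack, set $X=X_0(2I-X_0)^{-1}$. Since $\alpha\le1/80$, we have $\|X_0\|\le1.01$, and so $\|X\|_F^2\le5D_\varepsilon(\bar L)$.

Given $w$ and $z$, put $z'=(2I-X_0)^{-1}z$. Then $Xz=X_0z'$ and $r=z-Xz=2(z'-X_0z')$. Write $\bar e=\bar Lw-Xz$. Condition (3) for $X_0$ at $(w,z')$ becomes

$$
2\langle r,\bar e\rangle\le\tfrac12\|r\|^2+2\alpha\big(\|\bar e\|^2+\|w\|^2\big).
$$

The true error is $e=\bar e+h$, where $h=(L-\bar L)w$ satisfies $\|h\|^2\le\frac\alpha4\|w\|^2$. We have

$$
2\langle r,h\rangle\le\tfrac14\|r\|^2+\alpha\|w\|^2,
\qquad
\|\bar e\|^2\le2\|e\|^2+\tfrac\alpha2\|w\|^2 .
$$

Combining these inequalities gives

$$
2\langle r,e\rangle\le\tfrac34\|r\|^2+4\alpha\|e\|^2+(3\alpha+\alpha^2)\|w\|^2 .
$$

Thus (5) holds, and $m_{\rm on}(\varepsilon)\le580\,D_\varepsilon(\bar L)$.

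**Lower bound.** Let $X$ be the filter in (4), and now put $\bar L=L_{8\varepsilon}$. Projecting $w$ onto the row space of $\bar L$ shows that $X$ is also an $\varepsilon$-filter for $\bar L$. By Lemma 4, $k:=\operatorname{rank}\bar L\le4\|X\|_F^2$.

From here on, $U$, $\Lambda$ and $\Pi$ refer to $\bar L$, and $\Pi$ is diagonal. Call coordinate $i$ *fast* if $\mu_i>8\varepsilon$, and *slow* otherwise. Let $f$ be the number of fast coordinates, and let $P$ project onto the slow ones.

*Fast coordinates.* By Lemma 9, $\sqrt{1-\varepsilon}\,\psi_\varepsilon(X)\Lambda(I+\Pi)^{1/2}$ is a contraction. So is each of its diagonal blocks $\sqrt{1-\varepsilon}\,\psi_\varepsilon(X_{tt})(I+\Pi_t)^{1/2}$. By Lemma 9 again, $X_{tt}$ is an $\varepsilon$-filter for $\Pi_t^{1/2}$. Applying Lemma 4 to each block gives $f\le4\|X\|_F^2$.

*Slow coordinates.* We first remove the instantaneous response of $X$ in these coordinates. The causal matrix $\Theta_0=P\Lambda^{-1}$ satisfies

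$$
\Theta_0U\Theta_0^\top=P(I+\Pi)P\preceq(1+8\varepsilon)I\preceq(1-8\varepsilon)^{-1}I .
$$

Hence $X_0=\psi_{8\varepsilon}(\Theta_0)$ is a causal $8\varepsilon$-filter. Its block diagonal part is $\psi_{8\varepsilon}(P)=I-P$.

Composing filters multiplies the factors in (2), so $X_1=X_0X$ is a causal $9\varepsilon$-filter. The slow rows of its diagonal blocks vanish. Since $\|X_0\|^2\le2$ and $\|X\|\le2$,

$$
\|X_1\|_F^2\le2\|X\|_F^2,\qquad|\operatorname{tr}X_1|\le2f .
$$

Let $\Theta=\psi_{9\varepsilon}(X_1)$. The slow rows of its diagonal blocks are rows of the identity. The block diagonal part of $P\Theta\Lambda(I+\Pi)^{1/2}$ is therefore $P(I+\Pi)^{1/2}$, and

$$
\operatorname{tr}(P\Theta U\Theta^\top)=\|P\Theta\Lambda(I+\Pi)^{1/2}\|_F^2\ge\sum_{i\text{ slow}}(1+\mu_i).
$$

Lemma 10 with $\alpha=9\varepsilon\le1/2$ now gives

$$
\sum_{i\text{ slow}}\mu_i\le9\varepsilon\big(44\|X\|_F^2+4k+6f\big)\le756\,\varepsilon\|X\|_F^2 .
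$$

Adding the two kinds of coordinates,

$$
D_\varepsilon(\bar L)\le f+\frac1\varepsilon\sum_{i\text{ slow}}\mu_i\le760\|X\|_F^2\le800\,m_{\rm on}(\varepsilon).\qquad∎
$$

## 5 Regret against the $H_2$-optimal noncausal controller

Proposition 1 applies directly to the clairvoyant benchmark of [12]. The cost of $K_{nc}$ depends on $v$, so Problem 1 needs a separate argument.

Say that a causal matrix $Y$ has *level $\gamma$* if the controller $\Delta u=Yz$ has regret at most $\gamma^2\|d\|^2$ on every instance. The least level $\gamma_{\rm opt}$ is the one obtained from the Nehari problem in [11]. For $\gamma\ge\gamma_{\rm opt}$ with $\gamma>0$, define the convex program

$$
\nu(\gamma)=\min_{Y\text{ of level }\gamma}\ \sum_i\frac{\|Y^{(i)}\|^2}{\gamma^2+\|Y_{nc}^{(i)}\|^2}.
$$

Put $V=I+L^\top L$ and $g=\|HV^{-1/2}\|$, using the symmetric square root. Since $Y_{nc}z-Hw=HV^{-1}(L^\top v-w)$, the number $g^2$ is the worst-case excess cost of $K_{nc}$ over the clairvoyant controller, per unit energy.

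**Theorem 11.** *Let $\gamma\ge\gamma_{\rm opt}$, $\ \gamma>0$ and $0<\varepsilon\le1$. All regret bounds below are in expectation and hold on every instance.*

*(a) Every online controller with regret at most $\gamma^2\|d\|^2$ has budget at least $\nu(\gamma)$.*

*(b) Some online controller has regret at most $(1+\varepsilon)\gamma^2\|d\|^2$ and budget at most*

$$
1000\,\nu(\gamma)/\varepsilon+232\,m_{\rm on}(1/2).
$$

*Here $m_{\rm on}(1/2)\le2\log\det U$, and $m_{\rm on}(1/2)=0$ if $\|L\|\le1$.*

*(c) Some online controller has regret at most $\big(\gamma^2+\varepsilon(\gamma^2+g^2)\big)\|d\|^2$ and budget $O(\varepsilon^{-3}\log\det U)$, with a universal implied constant.*

*Proof.* Part (a) is Theorem 2(b) with $o=\Delta u$ and $d^\top Bd=\|Y_{nc}z-Hw\|^2+\gamma^2\|d\|^2$.

We record two facts for the other parts. First, if $Y$ has level $\gamma$, then $\|Y-Y_{nc}\|\le\gamma$. Indeed, the instance $(L^\top U^{-1}z,\,U^{-1}z)$ has free measurement $z$, has energy at most $\|z\|^2$, and satisfies $Hw=Y_{nc}z$. Second, every $\alpha$-filter with $\alpha\le1/2$ satisfies $\|z-Xz\|^2=\|v+e\|^2\le8\|d\|^2$.

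For (b), let $Y$ attain $\nu(\gamma)$, and let $X$ be the $\frac12$-filter given by (4). Apply Lemma 6 to $X$ and $\sqrt{2/(\varepsilon\gamma^2)}\,Y$, and choose $\Delta u=Y\tilde z$. By unbiasedness, the expected regret exceeds that of $Y$ by

$$
\mathbb E\|Y(\tilde z-z)\|^2\le\varepsilon\gamma^2\|d\|^2 .
$$

To bound the budget, write $c_i=\|Y^{(i)}\|^2$ and $b_i=\|Y_{nc}^{(i)}\|^2$. It suffices to show that

$$
\min(1,c_i/\gamma^2)\le5c_i/(\gamma^2+b_i).
$$

This is immediate if $b_i\le4\gamma^2$. Otherwise $\sqrt{c_i}\ge\sqrt{b_i}-\gamma\ge\frac12\sqrt{b_i}$, and the right side is at least one. The statements about $m_{\rm on}(1/2)$ follow from Theorem 7 and from the output $\hat z=0$.

For (c), let $Y$ have level $\gamma$, and put $\alpha=(\varepsilon/14)^2$ and $\kappa=\gamma^2+g^2$. Theorem 7 and (4) give a causal $\alpha$-filter $X$ with $\|X\|_F^2\le2\alpha^{-1}\log\det U$.

In (6) we have $b=\alpha z+(1-\alpha)r$. Convexity of $b^\top U^{-1}b$ and the bound $z^\top U^{-1}z\le\|d\|^2$ give $r^\top(I-U^{-1})r\le2\alpha\|d\|^2$. Since $Y_{nc}=HV^{-1}L^\top$ and $LV^{-1}L^\top=I-U^{-1}$, it follows that

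$$
\|Y_{nc}r\|^2\le2\alpha g^2\|d\|^2\qquad\text{and}\qquad\|Y_{nc}\|\le g .
$$

Apply the guarantee of $Y$ to the instance $(w,Xz-Lw)$:

$$
\begin{aligned}
\|YXz-Hw\|^2&\le\|Y_{nc}Xz-Hw\|^2+\frac{\gamma^2}{1-\alpha}\|d\|^2\\
&\le\|Y_{nc}z-Hw\|^2+\big(5\sqrt\alpha\,g^2+(1+2\alpha)\gamma^2\big)\|d\|^2 .
\end{aligned}
$$

Thus $YX$ has regret at most $(\gamma^2+\varepsilon\kappa/2)\|d\|^2$.

Finally, apply Lemma 6 to $X$ and $2YX/\sqrt{\varepsilon\kappa}$, and choose $\Delta u=YX\tilde z$. Sampling adds at most $(\varepsilon\kappa/2)\|d\|^2$ to the expected regret. Since $\|Y\|^2\le(\gamma+g)^2\le2\kappa$, the budget is at most

$$
(116+800/\varepsilon)\|X\|_F^2=O(\varepsilon^{-3}\log\det U).\qquad∎
$$
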